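# Scale-Free Label Complexity for Agnostic Pool-based Active Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary active classification from a finite pool with no assumption on the labels. Katz-Samuels, Zhang, Jain and Jamieson showed that $\log(1/\epsilon)[\gamma^*+\rho^*\log(1/\delta)]$ labels suffice, where $\rho^*$ and $\gamma^*$ are the values of two experimental design problems. We remove the factor $\log(1/\epsilon)$ from the confidence term and replace it by $\log(2+\rho^*)$ in the Gaussian width term. The new bound is never worse, and it depends on the accuracy and the pool size only through $\rho^*$ and $\gamma^*$. For a class with $M$ labelings we also obtain $\rho^*\log(M/\delta)$, up to an additive iterated logarithm. Apart from that term, this is optimal among bounds in $\rho^*$, $M$ and $\delta$. Both bounds hold with probability $1-\delta$ and in expectation, and both apply to combinatorial bandits with bounded rewards. On explicit instances we save a full factor $\log(1/\epsilon)$ over the earlier algorithm.

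## 1 Introduction

Unlabeled examples are usually cheap, while each label may require a human expert. In pool-based active classification the learner sees a fixed pool, chooses which labels to request, and looks for a nearly optimal member of a hypothesis class. In the agnostic setting it must do so without a model of the labels.

Katz-Samuels et al. (2021) approached this problem through experimental design. Their algorithm, ACED, halves its target accuracy in each round and optimizes a sampling distribution for the classifiers that remain. Their main theorem bounds its label count by

$$\tau\lesssim \log(1/\epsilon)\,\big[\gamma^*+\rho^*\log(1/\delta)\big].\tag{1}$$

The bracket is the cost of sampling once from the best design for the instance. The leading factor counts the rounds.

This factor has two drawbacks. It multiplies $\log(1/\delta)$, so the bound stays far from optimal however small $\delta$ is. It is also present on easy instances: where active learning gives exponential savings, it can be as large as the bracket itself. The same factor appears in the general bounds for combinatorial and linear bandits (Chen et al., 2017; Fiez et al., 2019; Katz-Samuels et al., 2020).

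We give two ways to avoid paying for every round. The first shows that each example needs to be sampled at only $O(\log(2+\rho^*))$ accuracy levels. The second dispenses with accuracy levels, using a convexity property of the instances of bounded complexity.

### 1.1 Preliminaries

The pool has $n$ examples. We identify a classifier with its labeling of the pool, so that $\mathcal H\subset\{0,1\}^n$, and write $M=|\mathcal H|$. A query of example $i$ returns an independent Bernoulli$(\eta_i)$ label. Deterministic labels are a special case. Let $\operatorname{err}(h)$ be the average probability of error of $h$ on the pool, and let $h^*$ be a minimizer.

**Problem.** Given $\epsilon,\delta\in(0,1/2]$, use few labels to return, with probability at least $1-\delta$, a classifier $h\in\mathcal H$ that is *$\epsilon$-good*: $\operatorname{err}(h)\le\operatorname{err}(h^*)+\epsilon$.

We use the bandit formulation of Jain and Jamieson (2019). Recode a label as $Y\in\{-1,1\}$, with mean $\mu_i=2\eta_i-1$, and put

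$$\Delta_h=\langle\mu,h^*-h\rangle=n\big(\operatorname{err}(h)-\operatorname{err}(h^*)\big),\qquad \bar\epsilon=n\epsilon .$$

An *allocation* is a vector $N\in[0,\infty)^n$, of size $|N|=\sum_iN_i$. A *design* is an allocation of size one with positive entries. For $\zeta$ standard Gaussian in $\mathbb R^n$, define

$$\|v\|_N^2=\sum_{i:N_i>0}\frac{v_i^2}{N_i},\qquad Z_N(v)=\sum_{i:N_i>0}\frac{v_i\zeta_i}{\sqrt{N_i}}.$$

The symbols $C,C_0,C_1,\dots$ and $\lesssim$ involve only universal constants.

### 1.2 Main contributions

- We prove that $O(\gamma^*\log(2+\rho^*)+\rho^*\log(1/\delta))$ labels suffice. This implies (1) on every instance.
- We prove that $O(\rho^*\log(M/\delta)+\rho^*\log\log(3+\rho^*))$ labels suffice. The first term is necessary in the worst case.
- We exhibit instances on which ACED itself, and not only its bound, loses a factor $\log(1/\epsilon)$ for every $\delta$.

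Our results concern label complexity. We do not claim computational efficiency, and we do not reach $\gamma^*+\rho^*\log(1/\delta)$ on all instances.

## 2 Experimental Design Without a Cost per Scale

Let $t_h=(h^*-h)/\max(\Delta_h,\bar\epsilon)$. In our notation, the complexity measures of Katz-Samuels et al. (2021) are

$$\rho^*=\inf_\lambda\max_{h\in\mathcal H}\|t_h\|_\lambda^2,\qquad \gamma^*=\inf_\lambda\Big(\mathbb E\max_{h\in\mathcal H}Z_\lambda(t_h)\Big)^2,$$

where $\lambda$ ranges over designs. They satisfy

$$\rho^*\le\epsilon^{-2},\qquad \rho^*\le2\pi\gamma^*.\tag{2}$$

The first inequality uses the uniform design. The second uses $t_{h^*}=0$ and $\mathbb E\max(0,Z_\lambda(v))=\|v\|_\lambda/\sqrt{2\pi}$.

**Theorem 1.** *There is an algorithm, given only $\mathcal H,\epsilon,\delta$, that with probability at least $1-\delta$ returns an $\epsilon$-good classifier after $\tau$ labels, where*

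$$\tau\lesssim\rho^*\log\frac1\delta+\min\Big\{\gamma^*\log(2+\rho^*),\ \ \rho^*\log M+\rho^*\log\log(3+\rho^*)\Big\}.$$

*The same bound holds for $\mathbb E\tau$.*

By (2), $\log(2+\rho^*)\le3\log(1/\epsilon)$, so Theorem 1 implies (1). It matches the bracket in (1) up to constants when $\rho^*=O(1)$, and when $\log(1/\delta)\ge(\gamma^*/\rho^*)\log(2+\rho^*)$. Up to the iterated logarithm, it also does so whenever the union bound is tight, that is, $\gamma^*\asymp\rho^*\log M$.

### 2.1 Avoiding the Sum over Scales

The factor $\log(2+\rho^*)$ has a short explanation. Let $\lambda$ be a good design for the final accuracy. Suppose we wish to compare the classifiers with $\Delta_h\lesssim r$ to within $r$.

At most $r/4$ examples have $\lambda_i\ge4/r$. Moreover, each of these classifiers has $\|h-h^*\|_\lambda^2\lesssim\rho^*r^2$, so it disagrees with $h^*$ on only $o(r)$ examples with $\lambda_i\ll1/(\rho^*r)$. Labels are bounded, so both groups can be ignored at this accuracy.

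What remains is the window $1/\rho^*\lesssim\lambda_ir\lesssim1$. As $r$ is repeatedly halved, each example stays in the window for $O(\log(2+\rho^*))$ rounds.

### 2.2 Comparison with ACED

The factor that we remove is a real cost of ACED.

**Proposition 1.** *For each integer $J\ge8$ there is an instance with $\log(1/\epsilon)\asymp J$ such that, for every $\delta$, the bound of Theorem 1 is $O(J[J+\log(1/\delta)])$, while ACED requests $\Omega(J^2[J+\log(1/\delta)])$ labels with probability at least $1-\delta$.*

The term $\rho^*\log(M/\delta)$ cannot be improved in general. The next statement is the classification analogue of a lower bound of Chen et al. (2017), and is proved by their argument.

**Proposition 2.** *Let $M\ge2$, $\rho\ge8$ and $\delta\le1/8$. There are a class of size $M$, an accuracy $\epsilon$, and $M$ label distributions with $\rho^*\le\rho$, for which the following holds. If an algorithm returns an $\epsilon$-good classifier within $T$ labels with probability at least $1-\delta$ under each distribution, then $T\ge\frac{\rho}{12}\log\frac{M-1}{\delta}$.*

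## 3 Gaussian Width Algorithm

Both of our algorithms are built from *trials*. A trial has a budget $T$ and a failure parameter $\beta$, and may return nothing. Stage $m=1,2,\dots$ runs trials on fresh labels with

$$T=2^m,\qquad\beta=\beta_m=\delta/(10m^2),$$

and the first answer is returned. If $\mathcal H$ has Hamming diameter at most $\bar\epsilon$, we instead return any classifier without a query.

We need an estimator that may leave part of the pool unsampled.

**Lemma 1.** *Let $\mathcal T\subset\mathbb R^n$ be finite with $0\in\mathcal T$, let $N$ be an allocation, and let $u\ge1$. Define*

$$R(\mathcal T,N,u)=\max_{t\in\mathcal T}\sum_{i:N_i=0}|t_i|+C_0\Big(\mathbb E\max_{t\in\mathcal T}Z_N(t)+\sqrt u\max_{t\in\mathcal T}\|t\|_N\Big).$$

*There is a procedure $\operatorname{Est}(\mathcal T,N,u)$ that uses at most $|N|$ labels and, with probability at least $1-e^{-u}$, returns $\hat\mu$ satisfying $\max_{t\in\mathcal T}|\langle t,\hat\mu-\mu\rangle|\le R(\mathcal T,N,u)$.*

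Let $r_j=n2^{-j}$, and let $K$ be the least $j$ with $12r_j\le\bar\epsilon$. For nonempty $V\subset\mathcal H$, put

$$\mathcal T_j(V)=\{(h-h')/r_j:h,h'\in V\},$$

$$\operatorname{Trim}(V,\hat\mu,x)=\{h\in V:\langle\hat\mu,h'-h\rangle\le x\text{ for all }h'\in V\}.$$

A *chain* of depth $k\le K$ is a list $(V_0,\dots,V_k)$ of nonempty subsets of $\mathcal H$ with $V_0=\mathcal H$. It is *complete* if $k=K$.

A chain records a run of successive elimination. Making every elimination reliable at level $\beta$ would multiply $\log(1/\beta)$ by $\log(2+\rho^*)$. The trial therefore eliminates at lower confidence, audits its work periodically, and backtracks when an audit fails.

**Algorithm 1: trial with parameters $T,\beta,S$.**

Set $B=T/S$ and $u=7+8\log(1/\beta)/S$. Start a stack with the chain $(\mathcal H)$, which is never removed. Perform $S$ steps, each as follows. Let $(V_0,\dots,V_k)$ be the top chain, and let $\bar k=\min(k,K-1)$.

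1. **Audit.** Let $\mathcal T=\bigcup_{j\le\bar k}\mathcal T_j(V_j)$. Choose $N$ with $|N|\le B$ and $R(\mathcal T,N,u)\le1$, and compute $\hat\mu=\operatorname{Est}(\mathcal T,N,u)$. The audit passes if such an $N$ exists and $\operatorname{Trim}(V_j,\hat\mu,3r_j)\subset V_{j+1}$ for all $j<\bar k$. If it does not pass, pop the top chain (unless it is the initial one) and end the step.
2. **Rebuild.** Set $V'_0=\mathcal H$ and $V'_{j+1}=\operatorname{Trim}(V_j,\hat\mu,5r_j)$ for $j\le\bar k$.
3. **Extend.** For $j=\bar k+1,\dots,K-1$:
   - Among pairs $(N,v)$ with $v\ge0$ and $R(\mathcal T_j(V'_j),N,u+v)\le1$, choose one whose *price* $|N|+Be^{-v}$ is within $B/K$ of the infimum.
   - If the prices in this step, including this one, total more than $B$, leave the loop.
   - Otherwise compute $\hat\mu=\operatorname{Est}(\mathcal T_j(V'_j),N,u+v)$ and set $V'_{j+1}=\operatorname{Trim}(V'_j,\hat\mu,5r_j)$.
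4. **Push** the new chain $(V'_0,V'_1,\dots)$.

After the last step, return a classifier that lies in the final set of more than $S/8$ of the complete chains on the stack, if there is one.

A step uses at most $2B$ labels, so a trial uses at most $2T$. The price charges for both labels and failure probability. This lets the trial avoid a uniform union bound over the $K$ scales.

**Theorem 2.** *In each stage run Algorithm 1 twice, with $S=24$ and with $S=24\lceil\log(2+T/\log(1/\beta))\rceil$. With probability at least $1-\delta$ the output is $\epsilon$-good and*

$$\tau\lesssim\gamma^*\log(2+\rho^*)+\rho^*\log(1/\delta).$$

*The same bound holds for $\mathbb E\tau$.*

## 4 Finite Class Algorithm

Fix a guess $\rho\ge1$ of the complexity. Let $\mathcal C_h$ be the set of $\theta\in[-1,1]^n$ such that $h$ maximizes $\langle\theta,\cdot\rangle$ over $\mathcal H$, and some design $\lambda$ with $\min_i\lambda_i\ge1/(2n)$ satisfies

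$$\|g-h\|_\lambda\le\sqrt\rho\,\big(\langle\theta,h-g\rangle+\bar\epsilon\big)\quad\text{for all }g\in\mathcal H.\tag{3}$$

The map $\lambda\mapsto\|v\|_\lambda$ is convex, being the Euclidean norm of the nonnegative convex functions $|v_i|\lambda_i^{-1/2}$. Hence $\mathcal C_h$ is the projection of a compact convex set, and is compact and convex. If $\rho\ge4\rho^*$, then $\mu\in\mathcal C_{h^*}$: average the uniform design with a design that attains $\rho^*$ within a factor of two.

The key fact is that any mixture of such instances admits a design that either distinguishes its members or certifies at least half of them.

**Lemma 2.** *Let $\pi$ be a distribution on $\mathcal H$, let $\theta_h\in\mathcal C_h$ for each $h$ in its support, and put $\bar\theta=\sum_h\pi_h\theta_h$. There is a design $p$ for which one of the following holds.*

*(i) $\sum_h\pi_h\sum_ip_i(\theta_{h,i}-\bar\theta_i)^2>1/(256\rho)$.*

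*(ii) There is a subset $Q$ of the support, with $\pi(Q)\ge1/2$, such that*

$$\|g-h\|_p\le8\sqrt\rho\,\big(\langle\theta_h,h-g\rangle+\bar\epsilon\big)\quad\text{for all }h\in Q,\ g\in\mathcal H.$$

The algorithm maintains a positive probability vector $q$ on $\mathcal H$, and positive numbers $E(h,g)$ for $g\ne h$. The number $E(h,g)$ measures the evidence that $g$ does not beat $h$ by more than $\epsilon$. The potential of $h$ is

$$U(h)=q(h)^{-1/2}\sum_{g\ne h}E(h,g)^{-1}.$$

A *move* specifies a design $p$, draws $I\sim p$, observes its label $Y$, and makes one of two kinds of update.

- A *search move* also specifies positive probability vectors $q_{i,y}$. It replaces $q$ by $q_{I,Y}$.
- A *test move* also specifies numbers $b_{h,g}\ge0$. It multiplies $E(h,g)$ by

$$F_{h,g}=\big(1+x+x^2/2\big)\exp\big(b_{h,g}\bar\epsilon-b_{h,g}^2\|h-g\|_p^2/2\big),\qquad x=b_{h,g}\frac{(h-g)_IY}{p_I}.$$

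**Lemma 3.** *For every state $(q,E)$ there is a distribution on finitely many moves with the following property. For every $h$ and every mean vector $\theta\in\mathcal C_h$, the updated potential $U^+(h)$ satisfies*

$$\mathbb E_\theta U^+(h)\le\Big(1-\frac1{4096\rho}\Big)U(h).$$

This distribution depends only on the state and on $\mathcal H,\rho,\epsilon$, all of which the learner knows.

**Algorithm 2: trial with parameters $T,\beta$.**

1. Set $\rho=T/(12288\log(M/\beta))$. If $\rho<1$, return nothing.
2. Start with $q$ uniform and $E\equiv1$. Make $T$ moves, each drawn from the distribution of Lemma 3 for the current state.
3. Return an $h$ with $\min_{g\ne h}E(h,g)\ge M/\beta$, if there is one.

**Theorem 3.** *In each stage run Algorithm 2. With probability at least $1-\delta$ the output is $\epsilon$-good and*

$$\tau\lesssim\rho^*\log(M/\delta)+\rho^*\log\log(3+\rho^*).$$

*The same bound holds for $\mathbb E\tau$.*

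Theorem 1 follows from Theorems 2 and 3. Run both procedures with confidence parameter $\delta/2$, alternate their queries, and return the first answer.

**Remark.** A reward in $[-1,1]$ can be rounded randomly to $\{-1,1\}$ without changing its mean. All three theorems therefore hold for combinatorial bandits with bounded rewards. When $h^*$ is unique, Theorem 3 and its proof also hold with $\epsilon=0$.

## 5 Related Work and Discussion

**Active Classification.** The closest work is Katz-Samuels et al. (2021), from which we take the problem and the measures $\rho^*$ and $\gamma^*$. Lemma 1 is a variant of their chaining estimator, using robust means as in Camilleri et al. (2021). The idea of leaving part of the disagreement region unlabeled at a controlled cost appears in Zhang and Chaudhuri (2014). Our addition is that the labeled parts can be taken to be windows of a single design, with small overlap across scales.

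Two later results use other benchmarks. Price and Zhou (2023) compete with the minimax algorithm for a given marginal when $\epsilon\gtrsim\operatorname{err}(h^*)$. Hanneke (2025) determines the optimal first-order query complexity of every class, removing the disagreement coefficient from the leading term. Both guarantees are worst case over label distributions with a given best error, and we do not claim to subsume them.

**Linear and Combinatorial Bandits.** For exact identification with Gaussian rewards and smallest gap $\Delta$, Chen et al. (2017) obtain expected sample complexity of order

$$\rho^*\log(1/\delta)+\rho^*\log(1/\Delta)\,[\log M+\log\log(1/\Delta)].$$

They thus already isolate the confidence term in expectation, as verification methods do (Karnin, 2016). For bounded rewards, Theorem 3 removes the factor $\log(1/\Delta)$ from the $\log M$ term and also gives a high-probability bound. The bounds of Fiez et al. (2019) and Katz-Samuels et al. (2020) likewise pay for the number of rounds.

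For unstructured best-arm identification, Aronow et al. (2026) and Yao et al. (2026) settled the cost of unknown scales by proving the gap-entropy conjecture. Their results are sharper than ours for that class but do not cover general $\mathcal H$. Unequal failure probabilities across scales are central to that line of work. In our argument they are paid for by the Gaussian width.

**Techniques.** The backtracking in Algorithm 1 follows the noisy search of Feige et al. (1994). Lemma 2 is in the spirit of the information ratio of Russo and Van Roy (2016). The minimax step in Lemma 3 is a form of exploration by optimization (Lattimore and György, 2021; Foster et al., 2022), and the factor $1+x+x^2/2$ comes from Catoni (2012). The new ingredients of Theorem 3 are the use of the convex sets $\mathcal C_h$ and the dichotomy of Lemma 2.

**What remains open.** Some iterated logarithm is unavoidable for exact identification, even with two alternatives (Farrell, 1964). We do not know whether the factor $\log(2+\rho^*)$ in Theorem 2 can be replaced by such a term. Both algorithms also work with the whole class explicitly, and oracle-efficient versions would be of interest.

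## References

- Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- Camilleri, R., Katz-Samuels, J., and Jamieson, K. High-dimensional experimental design and kernel bandits. ICML, 2021.
- Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. NeurIPS, 2022.
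- Hanneke, S. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
- Jain, L. and Jamieson, K. A new perspective on pool-based active classification and false-discovery control. NeurIPS, 2019.
- Karnin, Z. Verification based solution for structured MAB problems. NeurIPS, 2016.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
- Katz-Samuels, J., Zhang, J., Jain, L., and Jamieson, K. Improved algorithms for agnostic pool-based active classification. ICML, 2021. arXiv:2105.06499.
- Lattimore, T. and György, A. Mirror descent and the information ratio. COLT, 2021.
- Price, E. and Zhou, Y. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
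- Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
- Zhang, C. and Chaudhuri, K. Beyond disagreement-based agnostic active learning. NeurIPS, 2014.

## Appendix A: Standard Tools and Doubling

Let $\mathcal T$ be finite, let $N$ have positive entries, and write $w=\mathbb E\max_{t\in\mathcal T}Z_N(t)$. We use three facts about this quantity. For the first two see Talagrand (2014, Chapter 2).

- **Sudakov minoration.** If $\mathcal T$ contains $m$ points at pairwise $\|\cdot\|_N$-distance at least $a$, then $a\sqrt{\log m}\le Cw$.
- **Majorizing measure theorem.** There are sets $\mathcal N_l\subset\mathcal T$ with $|\mathcal N_l|\le2^{2^l}$, equal to $\mathcal T$ for large $l$, whose nearest-point maps $\Pi_l$ satisfy $\sum_{l\ge0}2^{l/2}\|t-\Pi_lt\|_N\le Cw$ for every $t\in\mathcal T$.
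- **Monotonicity.** Increasing entries of $N$, or deleting coordinates from the sum defining $Z_N$, does not increase $w$. Indeed, the original process equals in law the new one plus an independent centered process, so Jensen's inequality applies.

Cauchy–Schwarz gives $\|v\|_1\le\|v\|_\lambda$ for every design. If $\rho^*\le1/4$, then

$$\Delta_h\le\|h-h^*\|_1\le\tfrac12\max(\Delta_h,\bar\epsilon)\quad\text{for all }h.$$

This forces $\|h-h^*\|_1\le\bar\epsilon/2$, so the initial diameter check returns an $\epsilon$-good classifier with no labels. **From now on we assume $\rho^*>1/4$**, and in particular $M\ge2$.

**Lemma 4.** *Let $X\ge0$, and suppose stage $m$ uses $O(2^m)$ labels. Suppose that, outside an event of probability $2\beta_m$, any classifier it returns is $\epsilon$-good, and it does return one if*

$$2^m\ge C\big(X+\rho^*\log(1/\beta_m)\big).\tag{4}$$

*Then with probability at least $1-\delta$ the output is $\epsilon$-good and*

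$$\tau\lesssim X':=X+\rho^*\log(1/\delta)+\rho^*\log\log(3+\rho^*).$$

*Moreover, $\mathbb E\tau\lesssim X'$.*

*Proof.* The exceptional events have total probability at most $\sum_m2\beta_m<\delta$.

Put $y=2^m/\rho^*$. For $y\ge1$ we have $m\le(1+\log_2y)\log_2(3+\rho^*)$, and hence

$$\log(1/\beta_m)\le\log(10/\delta)+2\log\log_2(3+\rho^*)+2\log(1+\log_2y).$$

The last term is at most $y/(2C)$ once $y$ exceeds a constant. Thus (4) holds whenever $2^m\ge C'X'$. Since $X'\gtrsim1$, the stages up to the first such $m$ cost $O(X')$ in total.

From that stage on, each stage fails to answer with conditional probability at most $2\beta_m\le1/10$, while the budget doubles. The expected remaining cost is a convergent geometric series, of sum $O(X')$. ∎

## Appendix B: Proof of Lemma 1

**Step 1: Reductions.** Set $\hat\mu_i=0$ where $N_i=0$. Since $|\mu_i|\le1$, these coordinates contribute at most the first term of $R$. After projecting onto the other coordinates, we may assume that $N$ is positive.

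If $|N|<1$, return $\hat\mu=0$. This suffices because $|\langle t,\mu\rangle|\le\|t\|_1\le\|t\|_N$. Otherwise query $m=\lfloor|N|\rfloor\ge|N|/2$ independent examples drawn from $\lambda=N/|N|$.

**Step 2: One direction.** Fix $v\ne0$ and $x>0$. The variable $v_IY/\lambda_I$ has mean $\langle v,\mu\rangle$ and known second moment $s^2=|N|\,\|v\|_N^2$. Clip it to $[-b,b]$, where $b=s\sqrt{m/x}$, and let $\hat m(v,x)$ be the average of the $m$ clipped values.

Clipping changes the mean by at most $s^2/b$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|\hat m(v,x)-\langle v,\mu\rangle|\le\frac{s^2}b+s\sqrt{\frac{2x}m}+\frac{4bx}{3m}\le6\sqrt x\,\|v\|_N.\tag{5}$$

For $v=0$ set $\hat m(v,x)=0$.

**Step 3: Chaining.** Take the maps $\Pi_l$ of Appendix A, and let $l_0$ be the least integer with $2^{l_0}\ge u$. The *links* of level $l_0$ are the vectors $\Pi_{l_0}t$. Those of level $l>l_0$ are the vectors $\Pi_lt-\Pi_{l-1}t$. There are at most $4^{2^l}$ links of level $l$.

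Apply (5) to each link of level $l$ with $x=4\cdot2^l$. The total failure probability is at most

$$2\sum_{l\ge l_0}(4e^{-4})^{2^l}\le e^{-2^{l_0}}\le e^{-u}.$$

Let $\hat\mu$ be any vector that satisfies all these instances of (5) in place of $\mu$, or zero if there is none. On the good event $\mu$ is such a vector, so every link $v$ of level $l$ has $|\langle v,\hat\mu-\mu\rangle|\le24\cdot2^{l/2}\|v\|_N$. Each $t$ is the sum of its links, and therefore

$$|\langle t,\hat\mu-\mu\rangle|\le24\sqrt{2u}\max_{t'\in\mathcal T}\|t'\|_N+24(1+\sqrt2)\sum_{l\ge0}2^{l/2}\|t-\Pi_lt\|_N.$$

The majorizing measure theorem completes the proof. ∎

## Appendix C: Proof of Theorem 2

Write $L=\log(2+\rho^*)$, $G(r)=\{h:\Delta_h\le r\}$ and $\mathcal T_j^*=\mathcal T_j(G(12r_j))$.

### C.1 The total cost of all scales

**Lemma 5.** *Let $u\ge1$ and $A=C_1(\gamma^*+u\rho^*)$, with $C_1$ sufficiently large.*

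*(a) Some allocation $N$ of size $A$ has $R(\bigcup_{j<K}\mathcal T_j^*,N,u)\le1$.*

*(b) There are allocations $N^{(j)}$ and numbers $v_j\ge0$, for $j<K$, such that*

$$R(\mathcal T_j^*,N^{(j)},u+v_j)\le1,\qquad\sum_{j<K}|N^{(j)}|\le C_2AL,\qquad\sum_{j<K}e^{-v_j}\le2.$$

*Proof.* **Step 1: A reference design.** Average two designs that attain $\rho^*$ and $\gamma^*$ within a factor of two. By monotonicity, the resulting design $\lambda$ satisfies

$$\max_h\|t_h\|_\lambda^2\le4\rho^*,\qquad\mathbb E\max_hZ_\lambda(t_h)\le2\sqrt{\gamma^*}.$$

Let $P$ be the convex hull of the $t_h$; it contains $0$. For $j<K$ and $h\in G(12r_j)$ we have $\max(\Delta_h,\bar\epsilon)\le12r_j$, so $(h^*-h)/(12r_j)\in P$. Hence $\mathcal T_j^*\subset12(P-P)$, and

$$R\Big(\bigcup_{j<K}\mathcal T_j^*,A\lambda,u\Big)\le48C_0\,\frac{\sqrt{\gamma^*}+\sqrt{u\rho^*}}{\sqrt A}.$$

This proves (a).

**Step 2: Confidence levels.** For $j<K$, choose $h_j\in G(12r_j)$ farthest from $h^*$ in $\|\cdot\|_\lambda$. Put $s_j=(h^*-h_j)/(12r_j)\in P$ and $a_j=\|s_j\|_\lambda\le2\sqrt{\rho^*}$.

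Let $j<k$. The entries of $h^*-h_j$ and $h^*-h_k$ lie in $\{-1,0,1\}$, so

$$\sum_i\frac{s_{j,i}s_{k,i}}{\lambda_i}\le\frac{\|h^*-h_k\|_\lambda^2}{144\,r_jr_k}=\frac{r_k}{r_j}a_k^2\le\frac{a_k^2}2.$$

Expanding the square gives $\|s_j-s_k\|_\lambda\ge a_j$.

Rank the $a_j$ in decreasing order, breaking ties arbitrarily, and let $m_j\ge1$ be the rank of $a_j$. The vectors with ranks $1,\dots,m_j$ are pairwise at distance at least $a_j$. Sudakov minoration gives $a_j\sqrt{\log m_j}\lesssim\sqrt{\gamma^*}$. Set $v_j=2\log m_j$. Then $\sum_je^{-v_j}\le\pi^2/6<2$, and

$$a_j\sqrt{u+v_j}\lesssim\sqrt{u\rho^*}+\sqrt{\gamma^*}.\tag{6}$$

**Step 3: Windows.** Define

$$W_j=\Big\{i:\frac1{4608\rho^*}<\lambda_ir_j<4\Big\},\qquad N^{(j)}_i=A\lambda_i\mathbf 1\{i\in W_j\}.$$

Each $i$ belongs to at most $1+\log_2(18432\rho^*)\le C_2L$ windows. This gives $\sum_j|N^{(j)}|\le C_2AL$.

At most $r_j/4$ examples have $\lambda_ir_j\ge4$. For $h\in G(12r_j)$, the number of examples where $h$ and $h^*$ differ and $\lambda_ir_j\le1/(4608\rho^*)$ is at most

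$$\frac{\|h-h^*\|_\lambda^2}{4608\rho^*r_j}\le\frac{4\rho^*(12r_j)^2}{4608\rho^*r_j}=\frac{r_j}8.$$

Two members of $G(12r_j)$ therefore differ on at most $r_j/2$ examples outside $W_j$. By monotonicity,

$$R(\mathcal T_j^*,N^{(j)},u+v_j)\le\frac12+\frac{C_0}{\sqrt A}\Big(48\sqrt{\gamma^*}+24a_j\sqrt{u+v_j}\Big).$$

By (6), this is at most $1$ when $C_1$ is large enough. ∎

### C.2 Analysis of one trial

**Lemma 6.** *Let $S\ge24$ and $\ell=\log(1/\beta)$. With probability at least $1-\beta$, any classifier returned by Algorithm 1 is $\epsilon$-good, and the algorithm does return one if*

$$T\ge C_3(S+L)\big(\gamma^*+\rho^*\ell/S\big).\tag{7}$$

*Proof.* **Step 1: Few steps are faulty.** Call a step *faulty* if one of its calls $\operatorname{Est}(\mathcal T,\cdot,\cdot)$ has $\max_{t\in\mathcal T}|\langle t,\hat\mu-\mu\rangle|>1$, and *clean* otherwise.

The price limit ensures that $\sum e^{-v}\le1$ over the extension calls made in a step. By Lemma 1, a step is therefore faulty with conditional probability at most $2e^{-u}$, whatever the past. A union bound over sets of steps shows that more than $S/8$ steps are faulty with probability at most

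$$2^S(2e^{-u})^{S/8}=\exp\big(S(9\log2-7)/8-\ell\big)\le\beta.$$

Assume from now on that at most $S/8$ steps are faulty.

**Step 2: Clean steps push valid chains.** Call a chain *valid* if $G(8r_j)\subset V_j\subset G(12r_j)$ for each of its sets. The initial chain is valid, since all gaps are at most $n=r_0$.

Suppose that $G(4r)\subset V$ and $|\langle h-h',\hat\mu-\mu\rangle|\le r$ for all $h,h'\in V$. As $h^*\in V$, the quantity $\max_{h'\in V}\langle\hat\mu,h'-h\rangle$ is within $r$ of $\Delta_h$ for each $h\in V$. Hence

$$G((a-1)r)\subset\operatorname{Trim}(V,\hat\mu,ar)\subset G((a+1)r),\qquad a\in\{3,5\}.\tag{8}$$

Consider a clean step in which the audit passes, with any chain on top. We claim that $G(4r_j)\subset V_j$ for all $j\le\bar k$. This holds for $j=0$. If it holds for some $j<\bar k$, then (8) and the audit give

$$G(4r_{j+1})=G(2r_j)\subset\operatorname{Trim}(V_j,\hat\mu,3r_j)\subset V_{j+1}.$$

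Now (8) with $a=5$ gives $G(8r_{j+1})\subset V'_{j+1}\subset G(12r_{j+1})$ for the rebuilt sets, and then inductively for the extended sets. So the pushed chain is valid.

Call a pushed chain *sound* if a clean step pushed it, and *unsound* otherwise. At most $S/8$ chains are unsound. A returned classifier therefore lies in the final set of a valid complete chain, and so in $G(12r_K)\subset G(\bar\epsilon)$. This proves correctness.

**Step 3: Sound chains accumulate.** Assume (7), and take $A$ from Lemma 5. By (2), $A\lesssim\gamma^*+\rho^*\ell/S$. For $C_3$ large enough, (7) thus gives

$$B\ge A,\qquad C_2AL/B\le S/8.\tag{9}$$

A valid chain passes the audit in any clean step. Indeed, Lemma 5(a) supplies an allocation of size at most $B$, and (8) gives

$$\operatorname{Trim}(V_j,\hat\mu,3r_j)\subset G(4r_j)=G(8r_{j+1})\subset V_{j+1}.$$

Consequently every clean step either pushes a sound chain or pops an unsound one. Consider the number of sound chains on the stack minus the number of unsound ones. It increases by one in a clean step and decreases by at most one in a faulty step. The final stack therefore contains at least $3S/4$ sound chains.

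**Step 4: Few sound chains are incomplete.** Each pushed chain on the stack sits directly above the chain from which it was built, and depths are nondecreasing up the stack.

Take a sound chain of depth $k'<K$ that sits above a chain of depth $k$. Its extension loop was interrupted, so the prices computed at the scales $j\in(k,k']$ total more than $B$. The chain is valid, so the pair $(N^{(j)},v_j)$ of Lemma 5(b) was feasible at scale $j$. The price computed there was thus at most

$$|N^{(j)}|+Be^{-v_j}+B/K.$$

The intervals $(k,k']$ of different chains on the stack are disjoint. By Lemma 5(b) and (9), the number of sound incomplete chains is at most

$$\frac1B\sum_{j<K}\Big(|N^{(j)}|+Be^{-v_j}+\frac BK\Big)\le\frac{C_2AL}B+3\le\frac S4.$$

At least $S/2$ chains are therefore sound and complete. Their final sets all contain $h^*$, so the algorithm returns a classifier. ∎

### C.3 Choosing the number of steps

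Suppose $T\ge C_4(L\gamma^*+\rho^*\ell)$, with $C_4$ large. We show that one of the two values of $S$ in Theorem 2 satisfies (7).

If $\rho^*\ell\le\gamma^*$, take $S=24$. The right side of (7) is then $O(L\gamma^*)$.

Otherwise take $S=24\lceil\log(2+T/\ell)\rceil$. Since $T/\ell\ge\rho^*$, we have $S\ge L$, so the right side of (7) is at most $2C_3(S\gamma^*+\rho^*\ell)$. Put $x=T/\gamma^*\ge C_4L\ge1$. In the present case $T/\ell\le x\rho^*$, and hence

$$S\le24(1+L+\log x)\le x/(4C_3)$$

when $C_4$ is large. Thus $2C_3S\gamma^*\le T/2$. Also $2C_3\rho^*\ell\le T/2$, which gives (7).

By Lemma 6, the two trials of a stage satisfy the hypothesis of Lemma 4 with $X=L\gamma^*$. Finally, $\rho^*\log\log(3+\rho^*)\lesssim L\gamma^*$ by (2). This proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

### D.1 Proof of Lemma 2

**Step 1: Average the designs.** Let $\lambda_h$ witness (3) for $\theta_h$, and set $p=\sum_h\pi_h\lambda_h$. Write $|\theta|_p^2=\sum_ip_i\theta_i^2$, so that $|\langle\theta,v\rangle|\le|\theta|_p\|v\|_p$.

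Suppose (i) fails. Let $Q$ consist of the $h$ in the support with $|\theta_h-\bar\theta|_p^2\le1/(128\rho)$. Markov's inequality gives $\pi(Q)\ge1/2$. With $s=\sqrt{2\rho}$, the triangle inequality gives

$$|\theta_h-\theta_f|_p\le1/(4s)\qquad\text{for }h,f\in Q.$$

Coordinatewise, $p$ is at least half of a convex combination of the designs $\lambda_f$ with $f\in Q$. By convexity, $\|v\|_p\le\sqrt2\max_{f\in Q}\|v\|_{\lambda_f}$ for every $v$. Write $\Delta^f_g=\langle\theta_f,f-g\rangle\ge0$. Applying (3) to $g-f$ and to $h-f$ yields

$$\|g-h\|_p\le s\max_{f\in Q}\big(\Delta^f_g+\Delta^f_h+2\bar\epsilon\big)\qquad\text{for all }g,h\in\mathcal H.\tag{10}$$

**Step 2: Bound the diameter of $Q$.** Let $D=\max_{h,f\in Q}\|h-f\|_p$. For $h,f\in Q$ and $g\in\mathcal H$, the optimality of $h$ under $\theta_h$ gives

$$\Delta^f_g\le\langle\theta_h,f-g\rangle+\frac{\|f-g\|_p}{4s}\le\Delta^h_g+\frac{D+\|g-h\|_p}{4s}.\tag{11}$$

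Taking $g=h$ shows that $\Delta^f_h\le D/(4s)$ for all $h,f\in Q$. Inserting this in (10) for $g,h\in Q$ gives $D\le D/2+2s\bar\epsilon$. Hence $D\le4s\bar\epsilon$, and $\Delta^f_h\le\bar\epsilon$ for $h,f\in Q$.

**Step 3: Conclude.** For $h\in Q$ and any $g\in\mathcal H$, (10) and (11) now give

$$\|g-h\|_p\le s\big(\Delta^h_g+4\bar\epsilon\big)+\tfrac14\|g-h\|_p.$$

Since $\frac{16}3\sqrt2<8$, this implies (ii). ∎

### D.2 Proof of Lemma 3

If every $\mathcal C_h$ is empty there is nothing to prove, so assume otherwise.

**Step 1: Reduce to a known mixture.** Let $\mathcal K$ be the set of vectors $(\pi_h,\pi_h\theta_h)_{h\in\mathcal H}$, where $\pi$ and the $\theta_h$ are as in Lemma 2 and blocks with $\pi_h=0$ are zero. Because each $\mathcal C_h$ is compact and convex, so is $\mathcal K$.

A move $a$ uses a single label, so $\mathbb E_\theta U^+(h)$ is affine in $\theta$. Therefore

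$$\Phi_a=\sum_h\pi_h\frac{\mathbb E_{\theta_h}U^+(h)}{U(h)}$$

is a linear function on $\mathcal K$. We show below that each point of $\mathcal K$ admits a move with $\Phi_a<1-1/(4096\rho)$.

By compactness, finitely many moves then suffice for all points. The minimax theorem for bilinear functions on compact convex sets gives one mixture of these moves whose value is at most $1-1/(4096\rho)$ throughout $\mathcal K$. Taking $\pi$ to be a point mass proves the lemma.

So fix a point of $\mathcal K$, and take $p$ from Lemma 2.

**Step 2: In case (i), search.** Put $P_{h,i}(y)=(1+y\theta_{h,i})/2$ and $P_i(y)=(1+y\bar\theta_i)/2$. For a small $\kappa>0$, use the smoothed posterior

$$q_{i,y}(h)=(1-\kappa)\frac{\pi_hP_{h,i}(y)}{P_i(y)}+\frac\kappa M,$$

with $q_{i,y}$ uniform if $P_i(y)=0$. Then

$$\Phi_a=\sum_{i,y,h}p_i\pi_hP_{h,i}(y)\sqrt{\frac{q(h)}{q_{i,y}(h)}}\le\frac1{\sqrt{1-\kappa}}\sum_ip_i\sum_h\sqrt{q(h)\pi_h}\;c_{h,i},$$

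where $c_{h,i}=\sum_y\sqrt{P_{h,i}(y)P_i(y)}$.

Le Cam's inequality states that $(\sqrt{xz}+\sqrt{(1-x)(1-z)})^2\le1-(x-z)^2$ for $x,z\in[0,1]$. It gives $c_{h,i}^2\le1-(\theta_{h,i}-\bar\theta_i)^2/4$. By Cauchy–Schwarz,

$$\sum_h\sqrt{q(h)\pi_h}\;c_{h,i}\le\Big(\sum_h\pi_hc_{h,i}^2\Big)^{1/2}\le1-\frac18\sum_h\pi_h(\theta_{h,i}-\bar\theta_i)^2.$$

By (i), $\Phi_a\le(1-\kappa)^{-1/2}(1-1/(2048\rho))$. This is below $1-1/(4096\rho)$ for small $\kappa$.

**Step 3: In case (ii), test.** We have $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$. Under a mean vector $\theta$, the variable $(h-g)_IY/p_I$ has mean $\langle\theta,h-g\rangle$ and second moment $\|h-g\|_p^2$. Write $b=b_{h,g}$ and use $1+z\le e^z$. Every test move then satisfies

$$\mathbb E_\theta F_{h,g}\le\exp\big(b(\langle\theta,h-g\rangle+\bar\epsilon)\big),\tag{12}$$

$$\mathbb E_\theta F_{h,g}^{-1}\le\exp\big(-b(\langle\theta,h-g\rangle+\bar\epsilon)+b^2\|h-g\|_p^2\big).\tag{13}$$

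Choose $b_{h,g}=(\langle\theta_h,h-g\rangle+\bar\epsilon)/(2\|h-g\|_p^2)$ for $h\in Q$, and $b_{h,g}=0$ otherwise. For $h\in Q$ and $g\ne h$, (13) and (ii) give

$$\mathbb E_{\theta_h}F_{h,g}^{-1}\le e^{-1/(256\rho)}\le1-\frac1{512\rho}.$$

For $h\notin Q$ the potential is unchanged. Since $\pi(Q)\ge1/2$, we obtain $\Phi_a\le1-1/(1024\rho)$. ∎

### D.3 Analysis of one trial

**Step 1: Correctness.** Let $\Delta_h>\bar\epsilon$. By (12) with $\theta=\mu$ and $g=h^*$, the process $E(h,h^*)$ is a nonnegative supermartingale starting at $1$. This holds whether or not the guess $\rho$ is large enough. By Markov's inequality, $h$ is returned with probability at most $\beta/M$. A classifier that is not $\epsilon$-good is therefore returned with probability at most $\beta$.

**Step 2: Termination.** Suppose $T\ge49152\,\rho^*\log(M/\beta)$. Then $\rho\ge4\rho^*>1$, so $\mu\in\mathcal C_{h^*}$. Initially $U(h^*)\le M^{3/2}$. By Lemma 3, after $T$ moves,

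$$\mathbb EU(h^*)\le M^{3/2}e^{-T/(4096\rho)}=M^{3/2}(\beta/M)^3.$$

Thus $U(h^*)\le\beta/M$ with probability at least $1-\beta$. Since $q(h^*)\le1$, this implies $E(h^*,g)\ge M/\beta$ for all $g\ne h^*$, and the trial returns a classifier.

Lemma 4 with $X=\rho^*\log M$ now proves Theorem 3. ∎

## Appendix E: Proofs of the Comparisons

### E.1 Proof of Proposition 1

We recall the relevant features of ACED. In round $k$, with surviving set $\mathcal H_k$, it requests at least a constant times

$$\frac{4^k}{n^2}\inf_\lambda\Big[\Big(\mathbb E\max_{h\in\mathcal H_k}Z_\lambda(h)\Big)^2+\log(1/\delta)\max_{h,h'\in\mathcal H_k}\|h-h'\|_\lambda^2\Big]\tag{14}$$

labels. It discards a classifier whose estimated excess error is at least $2^{-k-1}$. We take its unspecified universal constant large enough that, with probability $1-\delta$, every round $k$ estimates all error differences in $\mathcal H_k$ to within $2^{-k-2}$. On this event $\mathcal H_k$ contains every classifier of excess error below $2^{-k-1}$.

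**Step 1: The instance.** The pool consists of disjoint sets $D_0,\dots,D_J$, with $|D_0|=J4^J$ and $|D_j|=2^{J+j}$ for $j\ge1$. For each $j\ge1$, partition $D_0$ into $m_j=J4^{J-j}$ blocks of size $4^j$.

The class consists of the empty set and the sets $D_j\cup A$, where $j\ge1$ and $A$ is a block of the $j$-th partition. All labels are $0$, and $\epsilon=1/n$. Then $h^*=\emptyset$, the classifiers of level $j$ have gaps in $[2^{J+j},2^{J+j+1}]$, and $\log(1/\epsilon)\asymp J$.

**Step 2: Our bound.** Spread mass $1/2$ uniformly on $D_0$ and mass $1/(2J)$ uniformly on each other $D_j$. A classifier of level $j$ has $\|h\|_\lambda^2=4J4^{J+j}$, so $\rho^*\le4J$. Since $\log M\lesssim J$, the bound of Theorem 1 is $O(J[J+\log(1/\delta)])$.

**Step 3: The cost of ACED.** Let $k(j)$ be the largest $k$ with $2^{J+j+1}/n<2^{-k-1}$. These indices are distinct, and they are positive because $n>8\cdot4^J$. All classifiers of level $j$ are present in round $k(j)$, and $4^{k(j)}4^{J+j}/n^2\ge1/64$.

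For any design, at least $m_j/2\ge4$ blocks of level $j$ have mass at most $2/m_j$. By Cauchy–Schwarz, each such block $A$ satisfies

$$\sum_{i\in A}1/\lambda_i\ge|A|^2m_j/2=J4^{J+j}/2.$$

The corresponding classifiers are pairwise at squared distance at least $J4^{J+j}$. By Sudakov minoration, (14) is then $\Omega(J[\log m_j+\log(1/\delta)])$ in round $k(j)$. Summing over $j$ and using $\sum_j\log m_j\gtrsim J^2$ completes the proof. ∎

### E.2 Proof of Proposition 2

Take the pool $\{0,1\}^M$ and the classifiers $h_a(x)=x_a$. Any two of them differ on $n/2$ examples. Put $s=\sqrt{2/\rho}\le1/2$ and $\epsilon=s/4$, and let instance $a$ have $\mu=s(2h_a-\mathbf 1)$.

In instance $a$ every other classifier has gap $sn/2$, so only $h_a$ is $\epsilon$-good. The uniform design gives $\rho^*\le2/s^2=\rho$. The Kullback–Leibler divergence of one label between any two instances is at most

$$s\log\frac{1+s}{1-s}\le3s^2=6/\rho.$$

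Under instance $1$, some $h_b$ with $b\ne1$ is returned within $T$ labels with probability at most $\delta/(M-1)$. Under instance $b$, the same event has probability at least $1-\delta$. The chain rule and data processing give

$$\frac{6T}\rho\ge(1-\delta)\log\frac{M-1}\delta-\log2\ge\frac12\log\frac{M-1}\delta,$$

where the last inequality uses $\delta\le1/8$. ∎
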